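# Approximating the spectral projector of a perfect information stochastic game is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum stochastic games with perfect information, finite state and action spaces, and rational data. Policy iteration yields an invariant half-line, which gives the value in horizon $k$ up to a bounded term. We show that approximating this term, as $k\to\infty$, is EXPTIME-complete. The lower bound holds for two-player games with zero mean payoff in which value iteration converges from every vector, even when the limit at the given state is known to be $0$ or $1$. The upper bound needs no convergence assumption. It rests on a uniform quantitative form of the periodicity theorem for sup-norm nonexpansive maps.

**L'approximation du projecteur spectral d'un jeu stochastique en information parfaite est EXPTIME-complète**

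**Résumé.** Dans un jeu stochastique fini à somme nulle, en information parfaite et à données rationnelles, une demi-droite invariante fournit la valeur en horizon $k$ à un terme borné près. Nous montrons que l'approximation de ce terme, lorsque $k\to\infty$, est un problème EXPTIME-complet.

## Version abrégée en français

Soit $f$ l'opérateur de programmation dynamique d'un tel jeu. Lorsque $f$ est convexe et admet un point fixe, et que $u$ est surharmonique, le projecteur spectral $Q_fu=\lim_k f^k(u)$ s'obtient en résolvant un problème d'arrêt optimal [6]. Pour un jeu à deux joueurs et un vecteur $u$ quelconque, il est EXPTIME-difficile de distinguer le cas $Q_fu=0$ du cas $Q_fu=(1,0,\dots,0)$, même si toutes les orbites de $f$ convergent (Théorème 1).

Inversement, on peut toujours approcher en temps exponentiel le régime périodique limite de $f^k(u)-k\chi(f)$, où $\chi(f)$ désigne le gain moyen (Théorème 3). L'algorithme remplace de longs segments d'orbite par des résolvantes. Son analyse utilise une borne uniforme sur le temps d'apparition d'une période approchée (Théorème 2).

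## 1. Introduction

We call *game operator* a self-map $f$ of $\mathbb R^n$ of the form
$$f_i(x)=\min_{a\in A_i}\ \max_{b\in B_i^a}\ \big(r_i^{ab}+P_i^{ab}x\big),\tag{1}$$
where the action sets are finite, the rewards $r_i^{ab}$ are rational, and the $P_i^{ab}$ are rational stochastic row vectors. All data are written in binary. The affine functions in (1) are the *terms* of $f_i$. We identify scalars with constant vectors, and $\|\cdot\|$ denotes the sup-norm. The map $f$ is order-preserving and additively homogeneous ($f(x+\lambda)=f(x)+\lambda$ for $\lambda\in\mathbb R$), hence nonexpansive.

The vector $f^k(u)$ is the value of a zero-sum stochastic game with perfect information, $k$ turns, and terminal payoff $u$. By a theorem of Kohlberg [9], $f$ has an *invariant half-line*: there are vectors $v,\eta$ with $f(v+t\eta)=v+(t+1)\eta$ for all large $t$. Hence $f^k(u)-k\eta$ is bounded, and $\eta$ is the mean payoff vector $\chi(f)$.

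Cochet-Terrasson and Gaubert [6] compute an invariant half-line by policy iteration; see also [1]. Their main tool is the nonlinear *spectral projector* $Q_g$ of a convex map $g$ having a *harmonic* vector, that is, a fixed point. If $u$ is *super-harmonic*, meaning that $g(u)\le u$, they obtain $Q_gu$ from an optimal stopping problem. This vector equals $\lim_kg^k(u)$, see [1, 2]. A game usually has many invariant half-lines, so one would like to extend the method to find the one which a given orbit follows. We therefore write $Q_fu:=\lim_kf^k(u)$ for any game operator $f$ and any $u$ for which the limit exists.

In this note, we determine the cost of this extension. Approximating $Q_fu$ within $1/3$ is EXPTIME-hard, even if $Q_f$ is defined on all of $\mathbb R^n$, the rewards are small integers, and an invariant half-line is known (Theorem 1). This gives an unconditional lower bound for all deterministic algorithms. Conversely, for every game operator and rational $u$, the asymptotic behaviour of $f^k(u)-k\chi(f)$ can be approximated in exponential time, the accuracy being given in binary (Theorem 3). For comparison, the preprint [12] announces a quasi-polynomial algorithm deciding whether $\chi_i(f)\ge0$.

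The closest earlier result is due to Balaji, Kiefer, Novotný, Pérez and Shirmohammadi [3]. They proved that deciding exactly whether an action is optimal in a Markov decision process, for a horizon $N$ written in binary, is EXPTIME-complete. This does not give hardness of approximation. The numbers compared may be doubly exponentially close, and rounding each iterate approximates $f^N(u)$ in polynomial space. Our reduction uses the second player to repeat their computation and accumulate the differences.

The asymptotic periodicity of $f^k(u)-k\chi(f)$ was established for one player by Schweitzer and Federgruen [13]. More generally, every orbit of a sup-norm nonexpansive self-map of $\mathbb R^n$ with a fixed point converges to a periodic orbit (Nussbaum [11], Sine [14]). Bounds on the period are given in [4, 10]. These results do not say when the periodic regime is approached, and in the games of Section 2 this can take a doubly exponential number of turns. Plain iteration therefore does not give our upper bound.

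We prove instead that an *approximate* period appears after a time bounded in terms of the dimension and the relative accuracy alone (Theorem 2). The proof is a quantitative version of the additive chain argument of Blokhuis and Wilbrink [4]. We combine it with the resolvent approximation of Crandall and Liggett [7], and with the nested binary search of Dang, Qi and Ye [8]. Related semigroup estimates were applied to games by Vigeral [15].

Our lower bound uses both players. We do not determine the complexity of the approximation problem for convex operators.

## 2. Spectral projectors of games and lower bound

We denote by $e_1$ the first unit vector.

**Theorem 1.** *Consider the pairs $(f,u)$, where $f$ is a game operator with rewards in $\{-1,0,1,2\}$ and $u\in\{0,6\}^n$, such that:*

*(i) $f(0)=0$, and every orbit of $f$ converges;*

*(ii) $Q_fu=0$ or $Q_fu=e_1$.*

*Deciding which of the two cases of (ii) occurs is EXPTIME-hard under polynomial time many-one reductions.*

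We start from the following problem. We are given rational stochastic matrices $M^b$ of order $\nu$, indexed by a finite set, a vector $w\in\{0,1\}^\nu$, and an integer $N\ge1$ in binary. With $G(x):=\max_bM^bx$ (entrywise), we must decide whether
$$\Delta:=G^N(w)_1-G^N(w)_2>0 .\tag{2}$$

This problem is EXPTIME-hard. Indeed, by [3, Theorems 4, 5, 7 and Proposition 6], it is EXPTIME-hard to decide, for a unit vector $w$, a state $s$ and an action $a$, whether $(M^aG^{N-1}(w))_s=G^N(w)_s$. (This is the finite-horizon synchronized-reachability problem.) Give $s$ the number $1$. Add a state $2$ to which no transition leads, and whose row in every matrix is row $s$ of $M^a$. Then (2) is the negation of that equality, and EXPTIME is closed under complement.

Let us now construct $f$. Let $D\ge2$ be a common denominator of the entries of the $M^b$, so that $\Delta>0$ implies $\Delta\ge D^{-N}$. Let $m$ be the least integer with $2^m\ge N\lceil\log_2D\rceil+3$. Let $p_1,\dots,p_m$ be the first $m$ primes, and let $\Pi$ be their product. Then
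$$\Pi\ge N+3,\qquad 2^\Pi\ge8D^N .\tag{3}$$

The coordinates of $\mathbb R^n$ are named as follows:

- scalars $c$ (the first coordinate), $H$, $z$ and $\ell_1,\dots,\ell_m$;
- scalars $y_{j,r}$, for $1\le j\le m$ and $r\in\mathbb Z/p_j\mathbb Z$;
- two vectors $x,x'\in\mathbb R^\nu$.

Put $G^-(x):=-G(-x)=\min_bM^bx$, and, for $\tau\in\mathbb Z$,
$$\ell:=\max_j\ell_j,\qquad\alpha_\tau:=\min_jy_{j,\tau},\qquad\beta:=\max_j\max_{r\ne0}y_{j,r}.$$
Let $y_j^{(1)}:=\max_ry_{j,r}$ and $y_j^{(2)}:=\min_r\max_{r'\ne r}y_{j,r'}$ be the largest and second largest entries of the $j$-th cycle. The map $f$ performs the following substitutions simultaneously:
$$\begin{aligned}
\ell_j&\leftarrow\max(\ell_j,\ y_j^{(2)}),\\
y_{j,r}&\leftarrow\min\big(H,\ \max(y_{j,r-1},\ell)\big),\\
H&\leftarrow\min\big(H,\ \max(z,\beta),\ \min\nolimits_jy_j^{(1)}\big),\\
z&\leftarrow\min\big((z+H)/2,\ \beta\big),\\
x&\leftarrow\min\big(H,\ \max(c+1+w,\beta),\ \max(G(x),\alpha_0)\big),\\
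x'&\leftarrow\min\big(H,\ \max(c+1-w,\beta),\ \max(G^-(x'),\alpha_0)\big),\\
c&\leftarrow\max\big(c,\ \min(\ell+1,\ (x_1+x'_2)/2-1,\ \alpha_{N+1})\big).
\end{aligned}$$
Distributing $\max$ over $\min$ puts $f$ in the form (1), with polynomially many terms and with rewards in $\{-1,0,1,2\}$. This takes polynomial time. The vector $u$ has $H=z=y_{1,0}=\dots=y_{m,0}=6$, and its other coordinates are zero.

The cycles form a clock of period $\Pi$, whose amplitude $H$ decays very slowly. In each period, $x$ and $x'$ recompute the two numbers in (2), and $c$ accumulates their difference.

*Proof of Theorem 1.* We first check (i). Substitution gives $f(0)=0$. By the theorem of Nussbaum and Sine recalled above, it suffices to show that every periodic orbit is a fixed point. The coordinates $H$, $\ell_j$ and $c$ are monotone in time, so they are constant on a periodic orbit.

Suppose that $\ell\ge H$. Then all the $y_{j,r}$ equal $H$, and hence $x=x'=H$. Moreover $z$ evolves by the contraction $z\mapsto\min((z+H)/2,H)$, so it is constant too.

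Suppose that $\ell<H$. Then $\ell\le y_{j,r}\le H$. The constancy of $\ell_j$ and $H$ gives $y_j^{(2)}\le\ell$ and $y_j^{(1)}\ge H$. So each cycle has one entry equal to $H$, which advances by one position at each step, and its other entries equal $\ell$. By the Chinese remainder theorem, $\beta=\ell$ at infinitely many times. After one such time $z\le\ell<H$, and the inequality $z<H$ persists. At the next such time, $H$ is replaced by at most $\max(z,\ell)<H$. This contradiction proves (i).

Consider now the orbit of $u$. We claim that at time $k$ all coordinates are nonnegative, and
$$\ell=0,\qquad z\le H,\qquad y_{j,k}\ge H,\qquad y_{j,r}=0\ \text{ for }r\not\equiv k \pmod{p_j}.$$
This holds at time $0$. If it holds at time $k$, then $\alpha_\tau\ge H$ when $k\equiv\tau\pmod\Pi$, and $\alpha_\tau=0$ otherwise. Likewise, $\beta=0$ when $\Pi\mid k$, and $\beta\ge H$ otherwise. The step from $k$ to $k+1$ therefore reads
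$$\begin{array}{lllll}
\Pi\mid k:&H\leftarrow z,&z\leftarrow0,&x\leftarrow\min(H,c+1+w),&x'\leftarrow\min(H,c+1-w);\\[2pt]
\Pi\nmid k:&H\leftarrow H,&z\leftarrow\frac{z+H}2,&x\leftarrow\min(H,G(x)),&x'\leftarrow\min(H,G^-(x')).
\end{array}$$
In addition, $y_{j,k+1}$ receives the old value of $H$, while the other $y_{j,r}$ and the $\ell_j$ receive $0$. The claim follows by induction.

Let $H_q$ be the value of $H$ at the times $q\Pi+1,\dots,(q+1)\Pi$. During these times, $z$ rises from $0$ to $(1-2^{1-\Pi})H_q$. Hence
$$H_q=6(1-2^{1-\Pi})^q\longrightarrow0 .$$
Every coordinate other than $c$ is bounded by the preceding value of $H$, and so tends to $0$.

The coordinate $c$ is nondecreasing and stays in $[0,1]$. It can change only in a step starting at a time $k\equiv N+1\pmod\Pi$. Let $c_q$ be its value at time $q\Pi$. For $0\le t\le N$, induction on $t$ shows that, at time $q\Pi+1+t$,
$$x\le c_q+1+G^t(w),\qquad x'\le c_q+1-G^t(w).$$
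The right-hand sides have entries in $[0,3]$, so equality holds if $H_q\ge3$. Thus, at time $q\Pi+N+1$, we have $(x_1+x'_2)/2-1\le c_q+\Delta/2$, with equality if $H_q\ge3$.

If $\Delta\le0$, then $c$ remains zero and $Q_fu=0$. Suppose that $\Delta>0$. For $q<2D^N$, (3) gives $H_q\ge6(1-q2^{1-\Pi})\ge3$, and so $c_{q+1}=\min(1,c_q+\Delta/2)$. Since $\Delta\ge D^{-N}$, we get $c_q=1$ for $q=2D^N$. Hence $Q_fu=e_1$. ∎

**Corollary 1.** *There is a constant $\kappa>0$ such that no deterministic algorithm approximates $(Q_fu)_1$ within $1/3$, on all the instances of Theorem 1, in time $O(2^{L^\kappa})$, where $L$ is the input length. No algorithm does so in polynomial space, unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

*Proof.* Such an approximation separates the two cases of (ii). For the first assertion, apply the reduction to a language in EXPTIME which is not decidable in time $O(2^s)$ on inputs of length $s$. One exists by the time hierarchy theorem. ∎

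The second assertion covers every variant of policy iteration which stores a strategy and vectors of polynomial bit size, and updates them in polynomial time. The terminal payoff is inessential: the game operator $\xi\mapsto f(\xi+u)-u$ has bounded rewards, and its orbit of $0$ has first coordinate $c$.

*Remark 1.* Suppose that a game operator $f$ has a harmonic vector and that $f(u)\le u$. Then $f^k(u)$ decreases to the greatest harmonic vector below $u$. Deciding whether $(Q_fu)_1\ge1$ is then in NP: guess an ordering of the terms of each $f_i$, and look for a harmonic $v\le u$ with $v_1\ge1$ by linear programming.

If we only require the given orbit to converge, a failure of super-harmonicity at a single state restores EXPTIME-hardness. With $(f,u)$ as constructed above, set
$$f'(\xi,\omega,\omega'):=\big(\min(f(\xi),\omega+u),\ \omega',\ \omega'\big),\qquad u':=\big((6,\dots,6),0,6\big).$$
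Then $f'(u')=(u,6,6)$, which exceeds $u'$ only in the coordinate $\omega$. Since $f^k(u)\le6$, the subsequent iterates are $(f^k(u),6,6)$.

## 3. Approximate periods of nonexpansive maps

We set
$$\Lambda:=(2n)^{2n},\qquad T_n(t):=\big\lceil(16nt)^{4n}\big\rceil\quad(t\ge1).$$
The next result assumes neither monotonicity nor polyhedrality.

**Theorem 2.** *Let $F$ be a sup-norm nonexpansive self-map of $\mathbb R^n$. Let $x_k=F^k(x_0)$ be an orbit of diameter at most $R$, and let $0<\rho\le R$. Then there is an integer $1\le p\le\Lambda$ such that $\|x_{k+p}-x_k\|\le\rho$ for all $k\ge T_n(R/\rho)$.*

*Proof.* The numbers $d_k(s):=\|x_{k+s}-x_k\|$ lie in $[0,R]$ and are nonincreasing in $k$. Put $T:=T_n(R/\rho)$. Suppose, for a contradiction, that $d_T(p)>\rho$ for all $1\le p\le\Lambda$. Let $m\ge1$ be the least integer with $2^m\rho\ge2R$, so that $2^m<4R/\rho$. Set
$$S:=2^m\Lambda,\qquad\gamma:=\frac{R}{(2n+2)4^{nm}} .$$

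*A nearly isometric window.* The sum $\sum_{s=1}^Sd_k(s)$ is nonincreasing in $k$ and lies in $[0,SR]$. So it decreases by at most $\gamma$ over one of the first $SR/\gamma$ intervals $[jS,(j+1)S]$. These intervals lie in $[0,T]$, because
$$S^2R/\gamma=\Lambda^2(2n+2)2^{(2n+2)m}\le(2n)^{4n}\,2^{4n}\,(4R/\rho)^{4n}\le T.$$
Move the origin of time to the beginning of this interval, and write $d:=d_0$. Then $d(p)>\rho$ for $1\le p\le\Lambda$, and
$$d_k(s)\le d(s)\quad(k,s\ge0),\qquad d_k(s)\ge d(s)-\gamma\quad(0\le k,s\le S).\tag{4}$$
The first inequality implies that $d$ is subadditive.

Call *chain* a family of $2n$ positive integers $a_l$ with weights $w_l\ge d(a_l)$. Its *length* is $t:=\sum_la_l$, and its *defect* is $E:=\sum_lw_l-d(t)$. We say that one of the $2n$ linear forms $\varphi:x\mapsto\pm x_i$ *norms* a vector $\xi$ if $\varphi(\xi)=\|\xi\|$.

*A first chain.* Colour each pair $i<j$ in $\{0,\dots,\Lambda\}$ by a form norming $x_j-x_i$. Label each $j$ by the list, indexed by the colours, of the maximal numbers of edges of a monochromatic increasing path ending at $j$. If $i<j$, their labels differ at the colour of the pair $(i,j)$. There are thus more than $(2n)^{2n}$ labels, so some label has an entry at least $2n$.

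We obtain a path $i_0<\dots<i_{2n}$ of a single colour $\varphi$. Put $a_l:=i_l-i_{l-1}$ and $w_l:=d(a_l)>\rho$. By (4),
$$d(t)\ge\varphi(x_{i_{2n}}-x_{i_0})=\sum_l\|x_{i_l}-x_{i_{l-1}}\|\ge\sum_lw_l-2n\gamma .$$
This chain has length at most $\Lambda$ and defect at most $2n\gamma$.

*Doubling.* Take any chain of length $t\le S$ and defect $E$. Put $s_j:=a_1+\dots+a_j$ for $0\le j\le2n$. Two of the $2n+1$ vectors $x_{s_j+t}-x_{s_j}$, with indices $i<j$ say, are normed by the same form $\varphi$. Let $I:=\{i+1,\dots,j\}$ and $b:=s_j-s_i\le t$. Applying $\varphi$ to the identity
$$x_{s_j+t}-x_{s_i}=(x_{s_j+t}-x_{s_j})+(x_{s_i+t}-x_{s_i})-(x_{s_i+t}-x_{s_j})$$
and using (4), we get
$$d(t+b)\ge2d(t)-2\gamma-d(t-b).$$
By subadditivity, $d(t-b)\le\sum_{l\notin I}w_l$. Therefore
$$d(t+b)\ge\sum_lw_l+\sum_{l\in I}w_l-2E-2\gamma .$$
So doubling $a_l$ and $w_l$ for all $l\in I$ gives a chain whose defect $E'$ satisfies $E'+2\gamma\le2(E+2\gamma)$.

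Start from the first chain, and repeat this operation until some index has been doubled $m$ times. Until then the length is at most $2^{m-1}\Lambda\le S$, so the operation applies. At most $2nm$ operations are performed. The final defect is therefore less than $4^{nm}(2n+2)\gamma=R$. But one weight now exceeds $2^m\rho\ge2R$, whereas $d\le R$. The defect thus exceeds $R$, a contradiction. ∎

## 4. Resolvents and approximation algorithm

An approximately periodic point may still be far from the limit of its orbit. We first show how to skip this slow drift.

Let $h$ be an order-preserving, additively homogeneous self-map of $\mathbb R^n$ with a fixed point $v$. Let $\mathcal C$ be the closed ball of centre $v$ and diameter $R$, which is a cube invariant under $h$. For $\lambda>0$, the *resolvent* $J_\lambda(x)$ is the fixed point of the order-preserving contraction
$$y\mapsto\frac{x+\lambda h(y)}{1+\lambda}.\tag{5}$$
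Iterating (5) from $x$ shows that $J_\lambda$ is order-preserving and additively homogeneous. It is therefore nonexpansive, and it preserves $\mathcal C$ since it fixes $v$. Moreover,
$$h(J_\lambda x)-J_\lambda x=(J_\lambda x-x)/\lambda .\tag{6}$$

Part (i) of the next lemma is a discrete form of the estimate of [7]. Part (ii) uses the standard construction of a super-harmonic vector as a minimum of iterates.

**Lemma 1.** *Assume that $\|h(x)-x\|\le\delta$.*

*(i) For all integers $m,\lambda\ge1$, we have $\|h^{m\lambda}(x)-J_\lambda^m(x)\|\le\lambda\sqrt{2m}\,\delta$.*

*(ii) If $\|h^q(x)-x\|\le q\sigma$, with $q\ge1$ and $0\le\sigma\le\delta$, then $\|J_\mu(x)-x\|\le2q\delta+\mu\sigma$ for all $\mu>0$.*

*Proof.* (i) Put $a_{k,m}:=\|h^k(x)-J_\lambda^m(x)\|$ and $b_{k,m}:=(k-m\lambda)^2+m\lambda(1+\lambda)$. From (5), $(1+\lambda)\|J_\lambda x-x\|\le\lambda(\|J_\lambda x-x\|+\delta)$, so $\|J_\lambda x-x\|\le\lambda\delta$. Hence $a_{0,m}\le m\lambda\delta$. Also $a_{k,0}\le k\delta$. For $k,m\ge1$, (5) and a direct computation give
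$$a_{k,m}\le\frac{a_{k,m-1}+\lambda a_{k-1,m}}{1+\lambda},\qquad b_{k,m}=\frac{b_{k,m-1}+\lambda b_{k-1,m}}{1+\lambda}.$$
By induction and concavity of the square root, $a_{k,m}\le\delta\sqrt{b_{k,m}}$. Take $k=m\lambda$.

(ii) Let $w:=\min_{0\le j<q}(h^j(x)-j\sigma)$. Then $w\le x\le w+2q\delta$. Since $h^q(x)-q\sigma\le x$, we have $h(w)\le w+\sigma$. The contraction defining $J_\mu(w)$ therefore sends $w+\mu\sigma$ below itself, and so $J_\mu(w)\le w+\mu\sigma$. Thus
$$J_\mu(x)\le J_\mu(w)+2q\delta\le x+2q\delta+\mu\sigma.$$
The opposite bound follows by considering $y\mapsto-h(-y)$. ∎

Fix $0<\rho\le R$, and let $T:=T_n(R/\rho)$. For an integer $\lambda\ge1$, set
$$s:=128T\lambda,\qquad\mu:=18\Lambda s,\qquad\Phi_\lambda:=J_\mu\circ J_\lambda^{128T^2}.$$
The map $\Phi_\lambda$ nearly follows the orbits of $h$, and divides the bound on the residual by four. Neither its error nor the number of resolvents it uses depends on $\lambda$.

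**Lemma 2.** *Let $x\in\mathcal C$ satisfy $\|h(x)-x\|\le\delta:=\rho/(16T\lambda)$. Then $x':=\Phi_\lambda(x)$ satisfies*
$$\|x'-h^{sT}(x)\|\le35\Lambda\rho,\qquad\|h(x')-x'\|\le\delta/4 .$$

*Proof.* Note that $s\delta=8\rho$. Let $y:=h^{sT}(x)$ and $y':=J_\lambda^{128T^2}(x)$. Lemma 1(i) gives $\|y-y'\|\le16T\lambda\delta=\rho$.

Theorem 2, applied to $h^s$, gives $1\le p\le\Lambda$ such that $\|h^{ps}(y)-y\|\le\rho\le ps\,\delta/8$. We also have $\|h(y)-y\|\le\delta$. Lemma 1(ii), with $q=ps$ and $\sigma=\delta/8$, yields
$$\|J_\mu(y)-y\|\le16\Lambda\rho+18\Lambda\rho=34\Lambda\rho.$$
Since $x'=J_\mu(y')$, we get $\|x'-y\|\le35\Lambda\rho$ and $\|x'-y'\|\le36\Lambda\rho$. By (6), $\|h(x')-x'\|\le36\Lambda\rho/\mu=\delta/4$. ∎

We now return to games. The input consists of a game operator $f$, a vector $u\in\mathbb Q^n$ and a rational $0<\varepsilon<1$, of total length $L$. *Polynomial* means at most $L^{O(1)}$, and *exponential* means at most $2^{L^{O(1)}}$. Two routine lemmas remove the mean payoff and provide a stopping criterion.

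**Lemma 3.** *In exponential time, one can compute $\eta=\chi(f)$, a game operator $g$, a fixed point $v$ of $g$, a rational $R\ge1$ and an integer $k_0$, all of polynomial bit size, with the following properties. The vectors $y_k:=f^k(u)-k\eta$ lie in the cube $\mathcal C$ of centre $v$ and diameter $R$, and $y_{k+1}=g(y_k)$ for $k\ge k_0$.*

*Proof.* Choose a total ordering of the terms of each $f_i$. It determines a term which realises the min-max whenever the values of the terms are sorted in this order. Consider the following linear conditions on $(v,\eta)$: the numbers $r_i^{ab}+P_i^{ab}v$ are sorted in this order, so are the numbers $P_i^{ab}\eta$, and for the selected term they equal $v_i+\eta_i$ and $\eta_i$ respectively.

Any solution satisfies $f(v+t\eta)=v+(t+1)\eta$ for all $t\ge0$. By Kohlberg's theorem, some choice of orderings admits a solution: take $v$ far enough along an invariant half-line. Enumeration and linear programming give a solution of polynomial bit size.

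Let $R:=2\|u-v\|+1$ and $g^{[k]}(y):=f(y+k\eta)-(k+1)\eta$. This game operator fixes $v$, so it preserves $\mathcal C$. We have $y_0\in\mathcal C$ and $y_{k+1}=g^{[k]}(y_k)$. The terms of $g^{[k]}_i$ are
$$\big(r_i^{ab}+P_i^{ab}y-\eta_i\big)+k\big(P_i^{ab}\eta-\eta_i\big).$$
Let $M$ be an exponential bound, on $\mathcal C$, for $\|y\|$ and for the absolute value of the first bracket. Truncating every term to $[-M,M]$ does not change $g^{[k]}$ on $\mathcal C$, because truncation commutes with $\min$ and $\max$.

The coefficients of $k$ have polynomial bit size. So there is an exponential $k_0$ such that, for $k\ge k_0$, each term with a nonzero coefficient is truncated to $M$ or $-M$ according to the sign of this coefficient. Hence $g^{[k]}$ coincides on $\mathcal C$ with $g:=g^{[k_0]}$ for all $k\ge k_0$. ∎

**Lemma 4.** *There is an exponential integer $W$, computable in polynomial time, with the following property. If $1\le p\le\Lambda$, $y\in\mathcal C$ and $\|g^p(y)-y\|\le\delta<2^{-W}$, then $g^p$ has a fixed point within distance $2^W\delta R$ of $y$.*

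*Proof.* Fix the orderings of the terms met in the $p$ successive evaluations of $g$ starting from $y$. They define a closed polyhedron $Y\ni y$ on which $g^p$ is affine. Consider the polytope
$$\{(\xi,t):\ \xi\in Y\cap\mathcal C,\ \|g^p(\xi)-\xi\|\le t\le1\}\subset\mathbb R^{n+1}.$$
Its defining inequalities involve products of at most $p$ transition matrices, so their coefficients have bit size at most $\Lambda L^{O(1)}$. By Cramer's rule, there is an explicit $W=\Lambda L^{O(1)}$ such that every vertex has $t=0$ or $t\ge2^{-W}$.

Write $(y,\delta)$ as a convex combination of vertices. Those with $t>0$ have total weight at most $2^W\delta<1$. The normalised combination of the others is a point $(\xi,0)$ of the polytope. It satisfies $g^p(\xi)=\xi$ and $\|y-\xi\|\le2^W\delta R$. ∎

**Algorithm 1** (Asymptotics of an orbit). *Input*: $f$, $u$, $\varepsilon$. *Output*: $\chi(f)$, an integer $p$, and vectors $z^0,\dots,z^{p-1}$.

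1. *Initialisation.* Compute the objects of Lemmas 3 and 4. Set
$$K:=W+\lceil\log_2(4R/\varepsilon)\rceil,\qquad\rho:=\frac{\varepsilon}{144\Lambda K},\qquad T:=T_n(R/\rho),\qquad\delta_j:=\frac{\rho}{16\,T\,2^j}.$$
2. *Choice of the period.* Set $k_1:=k_0+T_n(R/\delta_0)$, and compute $\xi_0:=y_{k_1}$ exactly. Find $1\le p\le\Lambda$ such that $\|g^p(\xi_0)-\xi_0\|\le\delta_0$. Set $h:=g^p$.
3. *Jumps.* For $j=0,\dots,K-1$, compute a rational point $\xi_{j+1}\in\mathcal C$ within $\delta_j/8$ of $\Phi_{2^j}(\xi_j)$.
4. Return $\eta$, $p$, and the vectors $z^{(k_1+i)\bmod p}:=g^i(\xi_K)$ for $0\le i<p$.

**Theorem 3.** *For every game operator $f$, every $u\in\mathbb Q^n$ and every rational $0<\varepsilon<1$, Algorithm 1 can be executed in time $2^{L^{O(1)}}$, and its output satisfies*
$$\|f^k(u)-k\chi(f)-z^{k\bmod p}\|\le\varepsilon\qquad\text{for all sufficiently large }k .$$

*Proof.* The integer $p$ of Step 2 exists by Theorem 2, applied to the orbit of $y_{k_0}$ under $g$. We claim that there are integers $N_j$ such that
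$$\|h(\xi_j)-\xi_j\|\le\delta_j,\qquad\|\xi_j-h^{N_j}(\xi_0)\|\le36\Lambda\rho j .$$
This holds for $j=0$, with $N_0=0$. If it holds for $j$, apply Lemma 2 with $\lambda=2^j$. The residual of $\xi_{j+1}$ is at most $\delta_j/4+2\delta_j/8=\delta_{j+1}$. Moreover, $\xi_{j+1}$ is within $35\Lambda\rho+\delta_j/8\le36\Lambda\rho$ of an iterate of $\xi_j$ under $h$. Since $h$ is nonexpansive, the claim holds for $j+1$.

In particular, $\|\xi_K-h^{N_K}(\xi_0)\|\le\varepsilon/4$ and $2^W\delta_K\le2^{W-K}\le\varepsilon/(4R)$. By Lemma 4, $h$ has a fixed point $\xi$ within $\varepsilon/4$ of $\xi_K$. For all $N\ge N_K$, we thus have $\|h^N(\xi_0)-\xi\|\le\varepsilon/2$, and so $\|h^N(\xi_0)-\xi_K\|\le\varepsilon$. Since $y_{k_1+pN+i}=g^i(h^N(\xi_0))$, the announced inequality follows.

It remains to bound the running time. The numbers $\Lambda$, $R$, $W$, $K$, $1/\rho$, $T$, $1/\delta_0$ and $k_1$ are all exponential. Bit sizes grow at most linearly with the number of exact iterations of $f$ or $g$. So Steps 1, 2 and 4 take exponential time.

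Step 3 requires $K(128T^2+1)$ evaluations of resolvents, whose parameters have exponentially many bits. Resolvents are nonexpansive, so in the $j$-th jump it suffices to evaluate each of them, at a point of $\mathcal C$, within $\delta_j/(8(128T^2+1))$.

To approximate $J_\lambda(x)$, place on $\mathcal C$ a grid of mesh $R/2^b$, and round the map (5) downwards to this grid. This gives an order-preserving self-map $\Gamma$ of the grid. Since (5) has contraction factor $\lambda/(1+\lambda)$, every fixed point of $\Gamma$ is within $(1+\lambda)R/2^b$ of $J_\lambda(x)$. An exponential $b$ therefore gives the required accuracy.

A fixed point of $\Gamma$ is found by nested binary search [8]. In the current invariant box, freeze the last coordinate at its middle value, and find recursively a point $y$ whose other coordinates are unchanged by $\Gamma$. Either $y$ is fixed, or $\Gamma(y)\ge y$, or $\Gamma(y)\le y$. In the last two cases, the part of the box lying above, respectively below, $\Gamma(y)$ is invariant, and the range of its last coordinate is at most half as large. This takes $(O(b))^n$ evaluations of $\Gamma$, which is exponential. Each of them applies $g$ at most $\Lambda$ times to a vector of exponential bit size. ∎

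When $f^k(u)-k\chi(f)$ converges, each $z^i$ is within $\varepsilon$ of its limit. Taking $\varepsilon=1/3$ gives the following conclusion.

**Corollary 2.** *Given a game operator $f$ and $u\in\mathbb Q^n$ such that $Q_fu$ exists, and such that either $(Q_fu)_1\le0$ or $(Q_fu)_1\ge1$, deciding which inequality holds is EXPTIME-complete.*

*Example 1.* Apply the construction of Section 2 to
$$G(x)=\big((x_1+x_2)/2,\ x_2\big),\qquad w=(1,0),\qquad N=207.$$
Here $D=2$ and $\Delta=2^{-207}$. The primes $2,3,5,7$, with $\Pi=210$, already satisfy (3), which is all the analysis of the orbit requires. We obtain a game with $28$ states, whose transition probabilities lie in $\{0,1/2,1\}$. Its mean payoff is zero, and both $0$ and $e_1$ are harmonic, so both define constant invariant half-lines.

The proof of Theorem 1 gives $c_q=\min(1,q2^{-208})$. The value at state $1$ thus stays below $1/2$ for more than $10^{64}$ turns, although $Q_fu=e_1$. Replacing $w$ by $(0,1)$ changes four rewards by one unit, and preserves the mean payoff and these two half-lines. It gives $\Delta=-2^{-207}$, and hence $Q_fu=0$.
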